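# On the Cost of Locality in Memory-Based Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $k$ hidden units approximates every function of bounded Barron norm to within $O(k^{-1/2})$ in any dimension, but it uses all of its units on every input. A memory-based method compares the input with $m$ stored keys and uses only the $k$ that it retrieves. We determine what this memory is worth. For all $m\ge 2k$, the best dimension independent error on the ReLU Barron class is of exact order
$$\frac{1}{\sqrt k\,\log(m/k)}.$$
An average of $k$ nearest neighbor rules attains this rate. No adaptive search improves on it, whatever its depth and total storage. The same lower bound holds for ReLU networks of any depth with $m$ units, of which $k$ are active on average. The lower bounds follow from an inequality for arbitrary partitions into polyhedra. Its proof rests on a structural fact: the covariance of a standard Gaussian vector conditioned on a polyhedron is the identity minus an average of orthogonal projections onto spans of facet normals.

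## 1. Introduction

Cybenko, Saarinen, Gray, Wu and Khrabrov [1] drew attention to a tension between theory and practice. The dimension independent rates of Barron [2] and Jones [3] are achieved by networks that are not local. Nearest neighbor methods are local, and yet they often do as well in experiments. The explanation offered in [1] is that real target functions vary little where the data are dense. That paper also proposes viewing retrieval as Monte Carlo quadrature, and asks whether its analysis extends to other memory-based methods.

Behind this lies a more basic question. Is nonlocality necessary for Barron's rate? The usual arguments against nearest neighbors do not decide this, because they concern randomly placed samples and a fixed metric. A designer may optimize the prototypes and the stored values, fit local linear models, or arrange many tables in a hierarchy in which each answer selects the next table.

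We answer the question for all of these designs at once. Locality has a cost, and the cost can be computed up to an absolute constant. In the worst case over the class, one retrieval from a table of $N$ keys is worth about $\log^2N$ hidden units, and $k$ retrievals are worth $k$ times as much, however they are combined.

The closest earlier work is that of De, Nadimpalli and Servedio [4]. Building on a construction of Nazarov [5], they showed that $2^{\Theta(\sqrt d)}$ halfspaces are needed to approximate a ball in Gaussian measure. In our terms this concerns a single retrieval, whose effect on the conditional mean of $|x|^2$ is of order $\log N$. Adding such effects over $k$ retrievals gives no obstruction once $k\ge\sqrt d$. The main difficulty here is to show that the effects add in quadrature, even when each retrieval is chosen in light of the earlier ones.

Boix-Adsera [6], using a lemma from [7], proved that one sparse mixture-of-experts layer cannot approximate the identity map on Gaussian inputs. That argument counts dimensions and bits, and needs a vector valued target. Such counting does not suffice for scalar targets, since one well chosen bit already predicts a scalar with constant correlation. Worst case Boolean analogues of our models are studied in [8, 9]. We know of no earlier result that gives the joint dependence on $k$ and $m$ for real valued approximation.

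Section 2 defines the models and Section 3 states the results. Section 4 proves the structural fact about Gaussian measure. Sections 5 and 6 derive the lower bounds for Gaussian and uniform features. Section 7 contains the matching Monte Carlo construction, and Section 8 discusses consequences and open problems.

## 2. Background

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change from line to line. For integers $1\le k\le m$ we write
$$L=\log(em/k).$$

A *key* is an affine function on $\mathbf R^d$. Ranking prototypes $p$ by $|x-p|^2+w_p$ is the same as ranking the keys $2p\cdot x-|p|^2-w_p$ in the opposite order. Every table of keys arises in this way, and the weights $w_p$ can be removed by giving the prototypes one extra coordinate. Any Mahalanobis metric also produces keys.

A *$(k,m)$ search* processes an input $x$ in rounds. In round $t$ it chooses a table of $m_t$ keys and a number $k_t\ge1$, both depending arbitrarily on the earlier answers. The answer is the set of the $k_t$ keys that are largest at $x$, with ties broken by position. We require
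$$\sum_t k_t\le k,\qquad \sum_t m_t\le m$$
for every sequence of answers. The output $\hat f(x)$ is an affine function of $x$ selected by the answers. Only the keys examined on one run are counted, so total storage is free.

With one round this includes the $k$-nearest neighbor rule, with arbitrary prototypes and with either stored values or local linear fits. With several rounds it includes decision trees, forests, and hierarchical or residual vector quantizers. A *committee* is the special case of an average of $k$ single nearest neighbor rules. Each rule returns the number stored with its largest key, and the $k$ tables have at most $m$ keys in total.

Number the keys of a run in order of presentation. The *record* of the run is the set $\tau\subset\{1,\dots,m\}$ of retrieved positions. It determines the run, and the number of possible records is at most
$$\sum_{j\le k}\binom mj\le e^{kL}.$$

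A *polyhedral partition with $m$ keys* is a finite partition of $\mathbf R^d$ in which each cell is defined by strict or weak inequalities among a list of $m$ keys. The list may vary with the cell. Its entropy under $\mu$ is $\sum_K\mu(K)\log(1/\mu(K))$. The records of a $(k,m)$ search define such a partition, with entropy at most $kL$.

Put
$$\Lambda(a,m)=a\log(e+m/a).$$
This function is at least $a$, increases in both variables, and is homogeneous of degree one. Also $\Lambda(kL,m)\le2kL^2$.

We use two elementary facts about the Shannon entropy $H$. First, subadditivity and concavity show that a random set $A\subset\{1,\dots,m\}$ with $E|A|\le a$ has
$$H(A)\le 2\Lambda(a,m).\tag{1}$$
Second, if $Ee^{Z_j}\le1$ for each $j$ and $J$ is a random index with finitely many values, then
$$EZ_J\le H(J).\tag{2}$$
Indeed, if $\pi$ is the law of $J$, Jensen's inequality gives $E(Z_J+\log\pi_J)\le\log\sum_j\pi_jEe^{Z_j}\le0$. In particular, if orthogonal projections $P_j$ satisfy $Ee^{|P_jX|^2/4}\le2^{n_j/2}$, then
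$$E|P_JX|^2\le4H(J)+2En_J.\tag{3}$$
For standard Gaussian $X$ the hypothesis holds whenever $P_j$ is fixed and has rank at most $n_j$.

## 3. The Barron–Jones Rate and Locality

Let $\mathcal B_d$ be the uniform closure on $[-1,1]^d$ of the networks
$$f(x)=\sum_i a_i(w_i\cdot x+b_i)_+,\qquad \sum_i|a_i|\le1,\quad\|w_i\|_1+|b_i|\le1.$$
This is the unit ball of the ReLU Barron space [10, 11]. Maurey's sampling argument [12] approximates each of its members by $k$ units with $L^2(\mu)$ error at most $k^{-1/2}$, for every probability measure $\mu$ on the cube.

Our hard target is
$$q(x)=|x|^2/d.$$
Since $z^2=2\int_0^1[(z-t)_++(-z-t)_+]\,dt$ on $[-1,1]$, we have $q/6\in\mathcal B_d$. Under the uniform distribution, the standard deviation of $q$ is of order $d^{-1/2}$.

**Theorem 1** – *Let $m\ge2k$.*

*(a) For every $d$, every probability measure $\mu$ on $[-1,1]^d$ and every $f\in\mathcal B_d$, there is a committee of $k$ tables with at most $m$ keys in total such that*
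$$\|f-\hat f\|_{L^2(\mu)}\le\frac{C}{\sqrt k\,L}.$$

*(b) If $d\ge CkL^2$ and $\mu$ is uniform on $[-1,1]^d$, then every $(k,m)$ search has*
$$\|q-\hat f\|_{L^2(\mu)}\ge c/\sqrt d.$$

*Consequently, for committees and for general searches alike,*
$$\sup_{d,\ \mu,\ f\in\mathcal B_d}\ \inf_{\hat f}\ \|f-\hat f\|_{L^2(\mu)}\asymp\frac1{\sqrt k\,\log(m/k)}.$$

The last assertion follows by taking $d=\lceil CkL^2\rceil$ in (b). Part (b) is the case $h=kL$ of the next theorem, which does not depend on how the partition is computed.

**Theorem 2** – *Let $\mu$ be uniform on $[-1,1]^d$ and let $h\ge1$. Suppose that $\hat f$ is affine on each cell of a polyhedral partition with $m$ keys and entropy at most $h$. If $\Lambda(h,m)\le cd$, then $\|q-\hat f\|_{L^2(\mu)}\ge c/\sqrt d$.*

**Corollary** – *Consider a feedforward network with $m$ hidden ReLU or threshold units and a linear output. Its depth, wiring and weights are arbitrary. Suppose that, under the uniform distribution, the expected number of units with positive input is at most $k$. If $d\ge CkL^2$, then its error on $q$ is at least $c/\sqrt d$.*

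**Proof** – Fix the set of active units. The input of every unit is then an affine function of $x$, and the corresponding cell is defined by comparing these functions with zero. By (1), the partition has entropy at most $2\Lambda(k,m)\le4kL$. Apply Theorem 2 with $m+1$ keys. □

For Gaussian features we can also allow exact real measurements. Suppose that a $(k,m)$ search may, at any stage, read the value of a linear function of $x$, at most $r$ times in all. Every later choice, and the output, may be any measurable function of the answers and readings.

**Theorem 3** – *If $X$ is standard Gaussian in $\mathbf R^d$, every such procedure satisfies*
$$E\big(|X|^2-\hat f(X)\big)^2\ \ge\ 2(d-r)-360\,kL^2.$$

Reading $r\le d$ coordinates achieves $2(d-r)$, so the coefficient of $r$ is exact. Theorem 3 covers nearest neighbor rules with normalized Gaussian kernel weights. It also covers residual stacks of sparse mixture-of-experts layers with linear routers, softmax gates and any activation function, provided there are no normalization layers. In that case $r$ counts the active neurons and the retrieved router scores.

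## 4. Gaussian Measure on a Polyhedron

Let $\gamma$ be standard Gaussian measure on $\mathbf R^n$. Given vectors $u_1,\dots,u_p$ and a set $S$ of indices, let $\Pi_S$ be the orthogonal projection onto the span of $\{u_j:j\in S\}$.

The first lemma reinterprets the identity behind Royen's proof of the Gaussian correlation inequality [13, 14]. The Laplace transform computation in its proof is Royen's.

**Lemma 1** – *Let $t_1,\dots,t_p>0$, let $P=\{v:|u_j\cdot v|\le t_j\text{ for all }j\}$, and put $F(t)=\gamma(P)$. Let $V$ have law $\gamma$ conditioned on $P$. There is a random set $S\subset\{1,\dots,p\}$ such that*
$$EVV^T=I-E\Pi_S,$$
*and $\operatorname{Prob}\{j\in S\}=t_j\,\partial_j\log F(t)$ whenever this derivative exists.*

**Proof** – For a positive definite $p\times p$ matrix $\Sigma$, let $\xi,\xi',\xi''$ be independent $N(0,\Sigma)$ vectors. Put
$$\Phi(s)=\operatorname{Prob}\{\xi_j^2/2\le s_j\text{ for all }j\}.$$
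The vector with coordinates $(\xi_j^2+\xi_j'^2+\xi_j''^2)/2$ has a density that is continuous on the closed orthant, as polar coordinates in each copy of $\mathbf R^3$ show. Let $g_S(s)\ge0$ be this density, integrated over $[0,s_j]$ in each variable $j\notin S$.

For $\lambda\in(0,\infty)^p$ write
$$D(\lambda)=\det(I+\operatorname{diag}(\lambda)\Sigma)=\sum_S\det\Sigma_S\prod_{j\in S}\lambda_j,$$
where $\Sigma_S$ is a principal submatrix and $\det\Sigma_\emptyset=1$. The Laplace transforms of $\Phi$ and $g_S$ are
$$D^{-1/2}\prod_j\lambda_j^{-1}\qquad\text{and}\qquad D^{-3/2}\prod_{j\notin S}\lambda_j^{-1}.$$

Let a dot denote differentiation along a smooth path of matrices $\Sigma$. The function $\dot\Phi$ is continuous in $s$ and bounded by the $L^1$ norm of the derivative of the Gaussian density. We may therefore differentiate under the transform. Uniqueness of Laplace transforms gives
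$$\Phi=\sum_S\det\Sigma_S\,g_S,\qquad\dot\Phi=-\frac12\sum_S(\det\Sigma_S)^{\cdot}\,g_S.$$
At $s_j=t_j^2/2$, the numbers $w_S=\det\Sigma_S\,g_S/\Phi$ thus form a probability distribution, and
$$(\log\Phi)^{\cdot}=-\frac12\sum_Sw_S(\log\det\Sigma_S)^{\cdot}.\tag{4}$$

Let $Q$ have columns $u_j$, and take $\Sigma=Q^TQ+\epsilon^2I$. Then $\xi=Q^TG+\epsilon G'$ for independent standard Gaussian vectors $G,G'$. Let $\Omega_\epsilon$ be the event that $|\xi_j|\le t_j$ for all $j$, and let $F_\epsilon(t)$ be its probability.

Change the covariance of $G$ to $I+\theta M$, with $M$ symmetric. At $\theta=0$, (4) reads
$$E[G^TMG-\operatorname{tr}M\mid\Omega_\epsilon]=-\sum_Sw_S\operatorname{tr}\big(MQ_S(Q_S^TQ_S+\epsilon^2I)^{-1}Q_S^T\big),$$
where $Q_S$ consists of the columns in $S$. Multiplying $\xi_j$ by $e^\theta$ instead gives
$$t_j\,\partial_j\log F_\epsilon=\sum_{S\ni j}w_S.$$

Let $\epsilon\to0$ along a sequence on which the weights converge. Since $Q_S(Q_S^TQ_S+\epsilon^2I)^{-1}Q_S^T\to\Pi_S$, the first assertion follows. The functions $\log F_\epsilon$ are concave in $t$, because marginals of log-concave functions are log-concave [15]. They converge pointwise to $\log F$, so their partial derivatives converge wherever those of $\log F$ exist. This gives the second assertion. □

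The admissible laws for $S$ are the solutions of finitely many linear equations in a simplex. Choosing the solution of least norm makes the law a measurable function of the data.

The classical rotation of two independent copies now removes the symmetry assumption. It also gives access to a fourth moment.

**Lemma 2** – *Let $X$ have law $\gamma$ conditioned on a polyhedron $\{x:u_j\cdot x\le b_j\text{ for all }j\}$ of positive measure. There is a random set $S$, jointly distributed with $X$, such that*
$$\operatorname{Cov}(X)=I-E\Pi_S\tag{5}$$
*and*
$$\operatorname{Var}|X|^2\ge2E|X|^2-4E|\Pi_SX|^2.\tag{6}$$

**Proof** – Discard constraints with $u_j=0$. Let $X'$ be an independent copy of $X$, and put
$$U=(X+X')/\sqrt2,\qquad V=(X-X')/\sqrt2.$$
Given $U$, the vector $V$ is standard Gaussian conditioned on the slabs
$$|u_j\cdot v|\le\sqrt2\,b_j-u_j\cdot U,$$
whose widths are almost surely positive. Given $U$, draw $S$ from Lemma 1, independently of $V$. Since $\operatorname{Cov}(X)=EVV^T$, we obtain (5).

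Next, $|X|^2-|X'|^2=2U\cdot V$, so
$$\operatorname{Var}|X|^2=2E(U\cdot V)^2=2E|U|^2-2E|\Pi_SU|^2.$$
Here $E|U|^2=E|X|^2+|EX|^2$ and $|\Pi_SU|^2\le|\Pi_SX|^2+|\Pi_SX'|^2$. The symmetry $V\mapsto-V$ shows that $(X,S)$ and $(X',S)$ have the same law. This proves (6). □

## 5. Analysis for Gaussian Features

We prove Theorem 3 first, since it shows the mechanism without boundary effects.

**Outline of Proof** – Everything the procedure learns confines $X$ to a polyhedron. By (5), the expected rank of $\Pi_S$ equals the total variance lost, which is $O(kL)$. By (6), the information about $|X|^2$ is controlled by the projection of $X$ on these directions. Each direction can be named with $O(L)$ bits, so the projection has expected squared length $O(kL^2)$.

**Proof** – Put $h=kL$ and assume $r<d$, since otherwise there is nothing to prove. By orthogonalizing and adding readings at the end, we may suppose that there are exactly $r$ readings $\xi_1,\dots,\xi_r$, in orthonormal directions. Let $X^\perp$ be the component of $X$ orthogonal to these directions. Let $T=(\tau,\xi)$ be the transcript.

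For each fixed set $\tau$ of at most $k$ positions, consider the *$\tau$-run*. It takes its readings from $X$ but takes its table answers from $\tau$. If an answer has the wrong size, it abandons the search and completes its $r$ readings arbitrarily. In a $\tau$-run the readings are independent standard Gaussians. Given them, $X^\perp$ is standard Gaussian in the unread subspace.

The true record equals $\tau$ exactly when the $\tau$-run ends normally, uses all of $\tau$, and has only correct answers. Hence, given $T$, the vector $X^\perp$ is Gaussian conditioned on a polyhedron. Each normal of this polyhedron is the projected difference of the gradients of two keys. The same description holds at every intermediate stage.

Let $a_t$ be the conditional mean of $\xi_t$ given everything learned before it. By (5), the corresponding conditional variance is at most 1. Let $a^\perp=E[X^\perp\mid T]$. Evaluate these functions of the history along each $\tau$-run, setting them to zero where undefined, and put
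$$Z_\tau=\sum_t\Big(a_t\xi_t-\frac{a_t^2}2\Big)+a^\perp\cdot X^\perp-\frac{|a^\perp|^2}2.$$
Successive conditioning in the $\tau$-run gives $Ee^{Z_\tau}=1$. Applying (2) at the true record gives
$$\sum_tEa_t^2+E|a^\perp|^2\le2h.$$
Since $E\xi_t^2\le1+Ea_t^2$, it follows that
$$E|\xi|^2-r+E|a^\perp|^2\le2h.\tag{7}$$

Apply Lemma 2 to $X^\perp$ given $T$. Taking traces in (5), and using $E|X^\perp|^2=d-E|\xi|^2$ and (7), we get
$$E\operatorname{rank}\Pi_S=(d-r)-E|X^\perp|^2+E|a^\perp|^2\le2h.$$
Choose a basis from the normals in $S$, and let $A$ be the set of positions of the keys involved. Then $E|A|\le4h$.

For fixed $(\tau,A)$, let $P_{\tau,A}$ project onto the span of the projected gradients of those keys in the $\tau$-run. Given the readings of that run, $|P_{\tau,A}X|^2$ is chi-squared with at most $|A|$ degrees of freedom. By (1) and (3),
$$E|\Pi_SX^\perp|^2\le4\big(h+2\Lambda(4h,m)\big)+8h\le44\Lambda(h,m).$$
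Now (6) and (7) give
$$E\operatorname{Var}(|X|^2\mid T)\ge2(d-r)-4h-176\Lambda(h,m)\ge2(d-r)-360kL^2.$$
No function of $T$ has smaller mean squared error than the left side. □

## 6. Analysis for Uniform Features

We now prove Theorem 2.

**Outline of Proof** – After some side information is revealed, a uniform vector becomes a Gaussian vector confined to a box. The walls of the box then enter $S$, in number proportional to the dimension. A small proportion of walls is harmless, because walls are cheap to name. The danger is that facets of the cell take their place. We prevent this by putting the walls at random positions. An exact formula for the number of walls in $S$ then shows that only $O(h)$ members of $S$ come from the cell.

**Proof** –

*Step 1. Random walls.* For $R\ge4$, let $\nu$ be the standard Gaussian law conditioned on $(-2R,2R)$, and let $X\sim\nu^{\otimes n}$. Put
$$\phi(z)=R^{-1}\operatorname{artanh}(z/2R),\qquad Y_i=\phi(X_i)-\theta_i,$$
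where the $\theta_i$ are uniform on $[0,1]$ and independent of each other and of $X$. Given $Y$, the $X_i$ are independent standard Gaussians conditioned on the windows
$$W_i=[a_i,b_i]=\phi^{-1}([Y_i,Y_i+1]).$$

Let $\beta=1-E\operatorname{Var}(X_1\mid Y_1)$, which is positive. If $|X_1|\le R$ and $2/R\le\theta_1\le1-2/R$, then $W_1\supset[-R,R]$. Hence $\beta\to0$ as $R\to\infty$. Fix $R$ so that $\Lambda(2\beta,1)\le1/100$. From now on $R$ and $\beta$ are absolute constants.

Consider a polyhedral partition of $\mathbf R^n$ with $m$ keys. Let $K$ be the cell containing $X$, and suppose $H(K)\le h$. Steps 2 to 4 show that, for some absolute $c_0>0$,
$$\Lambda(h,m)\le c_0n\quad\Longrightarrow\quad E\operatorname{Var}(|X|^2\mid K)\ge n.\tag{8}$$

*Step 2. Counting walls.* Given $(K,Y)$, apply Lemma 2 to $K\cap\prod_iW_i$. In its proof, merge the two walls of coordinate $i$ into the single slab $|v_i|\le t_i$, where
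$$t_i=\min(\sqrt2b_i-U_i,\ U_i-\sqrt2a_i).$$
Write $S=S_w\cup S_c$, separating walls from constraints of the cell. Delete members of $S_c$, without changing $\Pi_S$, until the normals in $S$ are linearly independent.

Put $\alpha_i=E[X_i\mid K,Y]$ and $\delta_i=\alpha_i-E[X_i\mid Y]$. The trace of (5) gives
$$E|S|=\beta n+\sum_iE\delta_i^2.\tag{9}$$

Fix $i$. Let $Y_{-i}$ denote the other coordinates of $Y$, and define
$$p_K(z)=\operatorname{Prob}\{X\in K\mid X_i=z,\ Y_{-i}\},\qquad\bar p_K=\operatorname{Prob}\{X\in K\mid Y\}.$$
If $\bar\rho_i$ is the density of $X_i$ on $W_i$ given $Y$, then its density given $(K,Y)$ is $\rho_i=\bar\rho_i\,p_K/\bar p_K$. We claim that
$$\operatorname{Prob}\{i\in S_w\mid K,Y\}=\rho_i(b_i)(b_i-\alpha_i)+\rho_i(a_i)(\alpha_i-a_i).\tag{10}$$

Almost surely no slab of the cell coincides with the $i$th wall slab, because $a_i$ and $b_i$ have continuous laws, as does $U_i$ given $(K,Y)$. The derivative $\partial\log F/\partial t_i$ in Lemma 1 therefore exists. It equals twice the conditional density of $V_i$ at $t_i$ given $U$. Since $t_i$ depends on $U$ only through $U_i$, averaging shows that the left side of (10) is
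$$\int2t_i(u)\,\rho_i\Big(\frac{u+t_i(u)}{\sqrt2}\Big)\rho_i\Big(\frac{u-t_i(u)}{\sqrt2}\Big)\,du.$$
For $u>(a_i+b_i)/\sqrt2$ the first argument is $b_i$. Substituting $z=\sqrt2u-b_i$ turns this part into $\rho_i(b_i)\int(b_i-z)\rho_i(z)\,dz$. The other part is symmetric, and (10) follows.

Each $p_K$ is continuous outside a fixed finite set. So, almost surely, $\bar p_K=0$ implies $p_K(a_i)=p_K(b_i)=0$. Since $\sum_Kp_K=1$, we get $E[\rho_i(b_i)\mid Y]=\bar\rho_i(b_i)$, and likewise at $a_i$. With $\bar\alpha_i=E[X_i\mid Y]$, integration by parts gives
$$\bar\rho_i(b_i)(b_i-\bar\alpha_i)+\bar\rho_i(a_i)(\bar\alpha_i-a_i)=1-\operatorname{Var}(X_i\mid Y).$$
Average (10), sum over $i$, and subtract from (9). The terms $\beta n$ cancel, leaving
$$E|S_c|=\sum_iE\big[\delta_i^2+(\rho_i(b_i)-\rho_i(a_i))\,\delta_i\big].\tag{11}$$

*Step 3. Comparison with information.* Fix $i$ and $Y$, and drop the index $i$. Let $Z,Z'$ be independent with density $\bar\rho$, and let $|W|=b-a$. Define
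$$\sigma_K=\sqrt{p_K},\qquad\sigma=(\sigma_K)_K,\qquad D_K=E\big(\sigma_K(b)-\sigma_K(Z)\big)^2.$$
Note that $\operatorname{Var}\sigma_K(Z)\le D_K$. The value $\delta_K$ of $\delta$ on the cell $K$ satisfies
$$\bar p_K\delta_K=\tfrac12E\big[(Z-Z')(p_K(Z)-p_K(Z'))\big].$$
Factoring the difference of squares and using the Cauchy–Schwarz inequality, together with the trivial bound $|\delta_K|\le|W|$, gives
$$|\delta_K|\le|W|\min\big(1,\sqrt{2D_K/\bar p_K}\big).$$
The triangle inequality in $L^2$ gives $|\sigma_K(b)-\sqrt{\bar p_K}|\le\sqrt{D_K}$, so
$$|p_K(b)-\bar p_K|\le D_K+2\sqrt{D_K\bar p_K}.$$
We have $|W|\le4R$, $\bar\rho(b)|W|\le e^{2R^2}$ and $\sum_K\bar p_K\delta_K=0$. Therefore both
$$E[\delta^2\mid Y]\qquad\text{and}\qquad\big|E[\rho(b)\delta\mid Y]\big|=\bar\rho(b)\Big|\sum_K(p_K(b)-\bar p_K)\delta_K\Big|$$
are at most $C\sum_KD_K=C\,E|\sigma(b)-\sigma(Z)|^2$. The same argument applies at the endpoint $a$.

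Now average over $Y_i$, keeping $Y_{-i}$ fixed. The function $\sigma$ does not depend on $Y_i$. Let $\tilde\sigma=\sigma\circ\phi^{-1}$, and let $\omega$ be the density of $\phi(X_i)$. Explicitly,
$$\omega(s)\propto e^{-2R^2\tanh^2(Rs)}\operatorname{sech}^2(Rs),$$
so $\log\omega$ is Lipschitz on $\mathbf R$. Put
$$\mathcal D(\ell)=\iint_{|s-s'|\le\ell}|\tilde\sigma(s)-\tilde\sigma(s')|^2\,\omega(s)\,ds\,ds'.$$
The pair $(\phi(X_i),Y_i)$ has density $\omega(s)\mathbf 1\{0\le s-y\le1\}$. Hence the averages of the bounds above are at most $C\mathcal D(1)$.

Insert the midpoint $(s+s')/2$, apply the triangle inequality and change variables. Since $\log\omega$ is Lipschitz, this gives $\mathcal D(1)\le C\mathcal D(1/2)$. Furthermore, the average of $E|\sigma(Z)-\sigma(Z')|^2$ over $Y_i$ is
$$\iint|\tilde\sigma(s)-\tilde\sigma(s')|^2\,\omega(s)\omega(s')\int\frac{\mathbf 1\{s,s'\in[y,y+1]\}}{\int_y^{y+1}\omega}\,dy\ ds\,ds'\ \ge\ c\,\mathcal D(1/2).$$

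Finally, relative entropy dominates squared Hellinger distance. So for each value $y$ of $Y$,
$$\tfrac12E|\sigma(Z)-\sigma(Z')|^2\le E\sum_K\big(\sigma_K(Z)-\sqrt{\bar p_K}\big)^2\le I(K;X_i\mid Y=y),$$
where $I$ denotes mutual information. Thus $E\delta_i^2$ and the $i$th term of (11) are both at most $C\,I(K;X_i\mid Y)$. The $X_i$ are independent given $Y$, so
$$\sum_iI(K;X_i\mid Y)\le I(K;X\mid Y)\le h.$$
By (9) and (11), for an absolute $C_1$ and sufficiently small $c_0$,
$$E|S_c|\le C_1h,\qquad E|S_w|\le\beta n+C_1h\le2\beta n.$$

*Step 4. The projection of $X$.* Let $A$ be the set of positions, in the list of the cell $K$, of the keys involved in $S_c$. Then $E|A|\le2C_1h$. The range of $\Pi_S$ lies in a subspace of dimension at most $|S_w|+|A|$ that is determined by $(K,S_w,A)$.

A symmetric interval has at least as much Gaussian measure as any of its translates, so $Ee^{\lambda X_i}\le e^{\lambda^2/2}$. For a fixed projection $P$ and an independent standard Gaussian $G$, it follows that
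$$Ee^{|PX|^2/4}=Ee^{G\cdot PX/\sqrt2}\le Ee^{|PG|^2/4}=2^{\operatorname{rank}(P)/2}.$$
By (1) and (3),
$$E|\Pi_SX|^2\le4\big[h+2\Lambda(2\beta n,n)+2\Lambda(2C_1h,m)\big]+4\beta n+4C_1h\le\frac n{10}+C\Lambda(h,m).$$
Since $E|X|^2\ge(1-\beta)n$, inequality (6) gives
$$E\operatorname{Var}(|X|^2\mid K)\ge E\operatorname{Var}(|X|^2\mid K,Y)\ge2(1-\beta)n-0.4n-C\Lambda(h,m).$$
This proves (8).

*Step 5. The uniform distribution.* The density of $X_1/2R$ on $(-1,1)$ is at most $R$. The uniform law on $[-1,1]$ is therefore a mixture in which this density has weight $\kappa=1/(2R)$. Generate each coordinate of $x$ from that mixture. Reveal which coordinates came from the Gaussian component, say $n$ of them, and reveal the values of all the others.

Given this information, the partition of Theorem 2 induces a polyhedral partition of $\mathbf R^n$ with $m$ keys, whose entropy has mean at most $h$. The hypothesis of the theorem forces $d\ge1/c$. For small $c$, the inequalities of Markov and Chebyshev show that, with probability at least $1/2$, the induced entropy is at most $4h$ and $n\ge\kappa d/2$. On that event (8) applies, with $4h$ in place of $h$. Undoing the scaling gives
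$$E\operatorname{Var}(|x|^2\mid K)\ge\frac{\kappa d}{4(2R)^4}=:16\epsilon^2d.\tag{12}$$
This proves the theorem for outputs that are constant on cells.

*Step 6. Affine outputs.* Suppose that $\big\||x|^2-d\hat f\big\|_{L^2(\mu)}\le\epsilon\sqrt d$. Since $E(|x|^2-d/3)^4\le Cd^2$, there is an absolute constant $C_2$ such that clipping $|x|^2$ to the interval $d/3\pm C_2\sqrt d$ changes it by at most $\epsilon\sqrt d$ in $L^2(\mu)$.

Clip $d\hat f$ to the same interval and round it to a grid of mesh $\epsilon\sqrt d$. The result is within $3\epsilon\sqrt d$ of $|x|^2$ in $L^2(\mu)$. It is constant on the cells of a polyhedral partition with $m+3$ keys and entropy at most $h+C$. Since $\Lambda(h+C,m+3)\le C'\Lambda(h,m)$, this contradicts (12) once $c$ is small enough. □

A method that tests membership in balls can read $q$ directly, so one may suspect that such tests improve the rate. They do not.

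**Proposition** – *The order of the supremum in Theorem 1 is unchanged if keys and outputs may have the form $\lambda|x|^2+a\cdot x+b$.*

**Proof** – Take $x$ uniform on $[-1,1]^d$ with $d=\lceil CkL^2\rceil$. Append $M$ irrelevant features $\eta=M^{-1/8}G$, with $G$ standard Gaussian. These lie in the cube with probability tending to one as $M\to\infty$, so conditioning on that event has no effect in the limit.

Over all records, a search has at most $N_0=(m+1)e^{kL}$ keys and outputs. It therefore sees $\eta$ only through a projection $P\eta$ of rank at most $N_0$ and through $|x|^2+|\eta|^2$. Given $(x,P\eta)$, the latter is a shifted chi-squared variable multiplied by $M^{-1/4}$, with standard deviation of order $M^{1/4}$. Replacing it by $|\eta|^2$ changes the joint law by $o(1)$ in total variation, uniformly over searches.

After this replacement, fixing $\eta$ leaves an ordinary $(k,m)$ search on $x$. Clip the output to $[0,1]$. This cannot increase the error on $q$, makes the loss bounded, and splits each cell into at most three. Theorem 2 now gives error at least $c/\sqrt d$ for large $M$. □

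## 7. A Monte Carlo Construction

It remains to prove Theorem 1(a). Testing many small random groups of terms goes back to O'Donnell and Wimmer [16] and is used for polytopes in [4]. Sharpening an estimate by taking powers is Stockmeyer's device [17]. We combine these ideas with unbiased estimation from waiting times [18] and with random truncation [19]. Exact unbiasedness is what allows $k$ to be arbitrarily large compared with the size of a table.

**Outline of Proof** – We express $f$ through two functions $G$ for which $G(x)^B$ is the probability that a random convex piecewise affine function is positive at $x$. One lookup finds the first success in a long sequence of such trials. The waiting time determines $G^B$ within a constant factor, and hence determines $G$ within $O(1/B)$.

**Proof** – By approximation we may suppose that $f=\sum_ia_i(z_i)_+$ is a finite sum, where each $z_i$ is affine and $|z_i|\le1$ on the cube. Adding a zero unit, we may suppose that $\sum_i|a_i|=1$.

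Draw $i$ with probability $|a_i|$, and draw $t$ uniformly from $[0,1]$. Then $\operatorname{sign}(a_i)\mathbf 1\{z_i(x)>t\}$ has mean $f(x)$ and is computed by a table of two keys. Averaging $k$ copies gives a committee with error at most $k^{-1/2}$. This settles the case of bounded $m/k$, so we may assume that
$$B=\Big\lfloor\frac16\log\frac m{3k}\Big\rfloor\ge4.$$
Then $B\ge cL$.

For $z\le1$ we have
$$z_+=e^{z_+}-\int_0^1e^{(z-t)_+}\,dt.$$
Hence $f=e\,(G_1-G_2)$, where each of $G_1,G_2$ has the form
$$G(x)=Ee^{\psi(x)},\qquad\psi=(z_i-t)_+-1\in[-1,0].$$
In both, $i$ is drawn with probability $|a_i|$. For $G_1$ we take $t=0$ when $a_i>0$ and $t$ uniform otherwise. For $G_2$ we reverse these choices.

Fix one such $G$. For $g=1,2,\dots$ let
$$\Psi_g=\psi_{g1}+\dots+\psi_{gB}+\zeta_g,$$
where the $\psi_{gj}$ are copies of $\psi$, the $\zeta_g$ are standard exponential variables, and all are independent. Each $\Psi_g$ is a maximum of $2^B$ affine functions. For fixed $x$,
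$$p:=\operatorname{Prob}\{\Psi_g(x)>0\}=G(x)^B\ge e^{-B}.$$
Let $J$ be the number of trials before the first success, and put $c_j(\alpha)=\prod_{l=1}^j(1-\alpha/l)$. The binomial series gives, for $0<\alpha<1$,
$$Ec_J(\alpha)=p\sum_{j\ge0}c_j(\alpha)(1-p)^j=p^\alpha.$$

Take $\alpha=1/B$ and write $c_j=c_j(\alpha)$, so that $Ec_J=G(x)$. Since $\alpha\le1/4$,
$$(1-\alpha/l)^2\le(1-2\alpha/l)\,e^{2\alpha^2/l^2}.$$
Thus $c_j^2\le e^{4\alpha^2}c_j(2\alpha)$, and
$$\operatorname{Var}c_J\le G(x)^2(e^{4\alpha^2}-1)\le5/B^2.$$

To make the sequence finite, put $n=\lceil Be^B\rceil$. Draw an independent length $N$ with $\operatorname{Prob}\{N\ge g\}=\min(1,n^2/g^2)$, so that $EN\le2n$. Define
$$\hat G(x)=1-\sum_{g=1}^{\min(J,N)}\frac{c_{g-1}-c_g}{\operatorname{Prob}\{N\ge g\}}.$$
Then $E[\hat G\mid J]=c_J$. The differences $c_{g-1}-c_g$ are nonnegative with sum at most 1, so $|\hat G-c_J|\le(J/n)^2$. The variable $J$ is stochastically dominated by an exponential variable of rate $p$, so $EJ^4\le24/p^4$. Since $pn\ge B$,
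$$E\hat G(x)=G(x),\qquad\operatorname{Var}\hat G(x)\le\frac5{B^2}+\frac{24}{B^4}\le\frac7{B^2}.$$

We next realize $\hat G$ by a table. For $g\le N$, include the affine pieces of $\Psi_g$ multiplied by $M^{-g}$, and include the zero key. Suppose no $\Psi_g(x)$ vanishes. Then for all large $M$, the largest key at $x$ belongs to the first successful trial, or is the zero key if there is no success. It therefore determines $\min(J,N)$, and we store the corresponding value of $\hat G$ with it.

Construct $\hat G_1$ and $\hat G_2$ independently, and form the table of all sums of one key from each. Its largest key is a sum of two largest keys. So one lookup returns $e(\hat G_1-\hat G_2)$, which has mean $f(x)$ and variance at most $104/B^2$. The expected size of this table is at most
$$(1+2^{B+1}n)^2\le e^{6B}\le m/(3k).$$

Average $k$ independent copies. The expected total number of keys is at most $m/3$, and the expected squared $L^2(\mu)$ error is at most $104/(kB^2)$. By Markov's inequality, with positive probability there are at most $m$ keys and the squared error is at most $312/(kB^2)$.

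Each $\zeta_g$ has a density, so by Fubini's theorem we may also require that no $\Psi_g$ vanishes on a set of positive $\mu$ measure. Fix such a realization. By bounded convergence, the committee converges to this average in $L^2(\mu)$ as $M\to\infty$. A large finite $M$ completes the proof. □

## 8. Discussion

Theorem 1 shows that Barron's rate requires nonlocality. To reach error $\epsilon$ on all of $\mathcal B_d$ in every dimension, a method making $k$ retrievals needs $\log(em/k)\ge c/(\epsilon\sqrt k)$. With memory polynomial in $1/\epsilon$, it must retrieve at least $c\,\epsilon^{-2}/\log^2(1/\epsilon)$ items.

The result also bears on the measure of variation
$$V(f,g)=\int|\nabla f|\,g^{(d-1)/d}\,dx$$
proposed in [1], where $g$ is the density of the features. For the uniform density on the cube and $f=|x|^2/\sqrt d$, we have $V(f,g)\le4$. Yet by Theorem 1(b), error below a fixed constant requires $kL^2\ge cd$. Bounded variation in this sense does not make a problem easy for methods that retrieve few items, even when the memory is chosen with full knowledge of $f$. The Monte Carlo viewpoint of [1], on the other hand, leads to an optimal method.

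Two cases are not settled exactly. The first is the plain $k$-nearest neighbor average over a single table. Our lower bound applies to it. It attains error $C/L$ by repeating each key of one table $k$ times. It attains $C/\sqrt k$ with the $2k$ keys $\pm(z_i-t)$ of Section 7. The bounds thus agree when $k$ or $m/k$ is bounded, and differ by at most a factor of order $L$ in between.

The second is Barron's original Fourier class on the cube [2]. It contains a fixed multiple of $q$, because $z^2$ on $[-1,1]$ extends to a smooth function of compact support. Our lower bound therefore applies. Barron's approximation by threshold units, with $\lfloor\log_2(m/k)\rfloor$ units grouped in each table, gives the upper bound $C/\sqrt{kL}$. For this class the power of $k$ is determined, but we have not determined the power of $L$.

Finally, these are results about approximation. The lower bounds hold for every training procedure and every sample size. The construction of Section 7 starts from a network that represents the target, and we do not know whether such tables can be learned efficiently from samples.
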